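# Reversing the Tree: ETH-Tight Bounds for Local Policy Search in Weakly Coupled Multi-Agent MDP on Bounded-Degree Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qu and Li showed that in a multi-agent Markov Decision Process (MDP) with binary states and actions, a local policy with per-agent optimality gap $O(\rho^k)$ can be found in time $n2^{O(k)}$, provided that influence decays at rate $\rho$ and the dependence graph is a one-directional tree. We determine how far this extends to bounded-degree trees in which an agent may have several parents. For weakly coupled agents, a Dobrushin-type condition that implies fast decay, we give an algorithm that uses $n\,2^{2^{O(\sqrt{k\log k})}}$ operations. Under the Exponential Time Hypothesis (ETH), this is optimal up to the constant in the top exponent. The lower bound holds on binary trees whose edges all point toward the root, with all transition probabilities arbitrarily close to $1/2$. If only fast decay is assumed and two-directional edges are allowed, the optimal cost under ETH is $2^{2^{\Theta(k)}}$.

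## I. Introduction

In a networked multi-agent MDP, each of $n$ agents has its own state, action and reward, and its next state depends only on its neighborhood in a graph. The joint state space is exponentially large, so one looks for local policies, in which every agent acts on its own state. There are exponentially many of these too.

Qu and Li [1] search this space efficiently under two assumptions. The first is the *fast decaying property*: the model beyond distance $k$ changes an agent's stationary marginal by $O(\rho^k)$. The second is that the graph is a one-directional tree, so that every agent has at most one parent. Their algorithm, LLPS, reaches per-agent gap $\varepsilon=\rho^k$ in time $n2^{O(k)}$, which is polynomial in $n$ and $1/\varepsilon$. They leave more general graphs to future work.

The smallest generalization keeps the tree and changes the directions of its edges. Dynamic programming on a tree is usually indifferent to such directions. However, an agent can now have $2^{\Theta(k)}$ ancestors within $k$ hops, and enumerating their policies takes time $2^{2^{\Theta(k)}}$. This paper therefore asks: *what does a near-optimal local policy cost on a tree that is not one-directional?*

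**Our Contributions.** The table gives the cost of gap $\rho^k$ for fixed $\rho$ and bounded degree, omitting factors polynomial in the input size. The lower bounds assume ETH and match the upper bounds up to the constant in the top exponent.

| Tree | Assumption | Cost | Source |
|---|---|---|---|
| one-directional | fast decay | $2^{O(k)}$ | [1] |
| any directions, degree bound $\ge3$ | weak coupling | $2^{2^{\Theta(\sqrt{k\log k})}}$ | Theorems 3 and 4 |
| any directions, degree bound $\ge4$ | fast decay | $2^{2^{\Theta(k)}}$ | Theorem 9 |

The second row is the main result. Its lower bound needs only the reversal of a one-directional binary tree, and it holds for every fixed coupling strength, however small. Under ETH, the polynomial dependence on $1/\varepsilon$ in [1] is therefore lost on reversing the edges, and even quasi-polynomial dependence is impossible. Yet the upper bound is $\exp((1/\varepsilon)^{o(1)})$. We also prove, with no complexity assumption, that the number of partial policies our algorithm stores is optimal in the same sense (Corollary 8).

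The exponent has a simple informal explanation. An agent passes information to its neighbor through correlations between its states at different times. A correlation among $m$ times has about $2^{m\log k}$ relevant shapes, and carrying it across $L$ edges attenuates it by $\rho^{\Theta(mL)}$. A tree of depth $L$ can collect the decisions of $2^L$ agents. Setting $L\approx m\log k$ and $mL\approx k$ shows that about $2^{\sqrt{k\log k}}$ decisions fit through one binary agent.

### A. Related Work

**Networked Multi-Agent Reinforcement Learning.** Exponential decay on general graphs was established for discounted rewards in [2], and for average rewards under a Dobrushin condition in [3]. Recent work refines the conditions for decay [4] and gives finite-sample guarantees [5]. The algorithms of [2], [3] use tables indexed by entire $k$-hop neighborhoods and converge to approximate stationary points. We study global optimality among local policies when the model is known.

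**Computational Complexity Results.** Decentralized control is NEXP-complete in general [6]. In [3], NP-hard problems are encoded in networked MDPs on general graphs, with no decay assumption. Classical planning with binary variables is NP-complete on polytrees of unbounded in-degree [7]. These results do not cover weakly coupled trees of bounded degree. Approximation problems whose ETH-tight complexity lies strictly between polynomial and exponential are known, for example at the quasi-polynomial scale [8].

**Approximate Dynamic Programming.** Keeping one partial solution for each rounded summary goes back to Ibarra and Kim [9]. This idea gives a fully polynomial approximation scheme for influence diagrams of bounded treewidth and bounded domains [10], the static analogue of our problem. The new step in our algorithm is the choice of summary.

**Glauber Dynamics.** We use the standard backward exploration of a spin system, as in information percolation [11]. Messages indexed by trajectories come from the dynamic cavity method, where they are compressed numerically by matrix products [12], [13]. That literature concerns inference in a given model.

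## II. Problem Formulation

Agent $i\in\{1,\dots,n\}$ has state $s_i\in\{-1,+1\}$ and action $a_i\in\{0,1\}$.

**Dependence Graph.** Each agent has a set of parents, and $\mathcal N_i$ consists of $i$ and its parents. Join two agents if either is a parent of the other. We require this undirected graph to be a tree of maximum degree at most $d$, and we measure distances in it. Two agents may be parents of each other. In an *in-tree*, every edge points, from parent to child, toward one agent called the sink.

**Transition Probabilities.** Given the current states and actions, the next states are independent, and $s_i(t+1)$ has law $P_i(\cdot\mid s_{\mathcal N_i}(t),a_i(t))$.

**Local Policy and Reward.** A local policy is a tuple $\zeta$ of maps $\zeta_i:\{-1,+1\}\to\{0,1\}$, with $a_i=\zeta_i(s_i)$. Agent $i$ earns $r_i(s_i)\in[0,1]$. Writing $\pi_i(\zeta)$ for its stationary marginal, the per-agent reward is
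$$J(\zeta)=\frac1n\sum_{i=1}^n\mathbb E_{s_i\sim\pi_i(\zeta)}\,r_i(s_i).$$
A policy is *$\varepsilon$-optimal* if $J(\zeta)\ge\max J-\varepsilon$.

**Fast Decay.** Following [1], the model truncated at radius $k\ge1$ around $i$ redraws the agents at distance $k$ from $i$ uniformly and independently at every step. Let $\hat\pi_i^k(\zeta)$ be the stationary marginal of $i$ in that model.

**Definition 1.** An instance is *$(C,\rho)$-fast decaying* if, for all $i,k,\zeta$, these stationary marginals are unique and $\|\pi_i(\zeta)-\hat\pi_i^k(\zeta)\|_1\le C\rho^k$.

This property gives a baseline algorithm. Replace each reward by its truncated value at radius $k+O(1)$. Each term then depends on the policies in one ball. The balls form a tree decomposition with bags of size $2^{O(k)}$, so dynamic programming finds a $\rho^k$-optimal policy in $n2^{2^{O(k)}}$ operations.

**Definition 2.** An instance is *$\rho$-weakly coupled* if, for each $i$, all values of $P_i(+1\mid\cdot)$ lie in an interval of length $\kappa=\rho/(d+1)$.

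This implies the Dobrushin condition of [3] with constant $\rho$, and it follows from that condition with constant $\rho/(d+1)$.

**Hardness Assumption.** ETH states that, for some $c>0$, 3-SAT on $s$ variables cannot be solved in time $O(2^{cs})$. By the sparsification lemma [14] and textbook linear-size reductions [15], it excludes $2^{o(s)}$-time algorithms for Max-Cut on multigraphs with $s$ vertices and edges in total. The same holds for Max-2SAT with $s$ variables and clauses in total.

**Notation Conventions.** All input numbers and $\rho\in(0,1)$ are rational. Implicit constants may depend on $d,\rho,C$. Logarithms are in base two, and $|\mathfrak M|$ is the bit length of an instance $\mathfrak M$.

## III. Signature-based Local Policy Search

Throughout this section the instance is $\rho$-weakly coupled and $k\ge2$.

**Overview.** Section III-A approximates the reward by a sum over small space-time histories. Section III-B shows that a subtree affects the rest of this sum only through a short signature. Section III-C keeps one partial policy for each signature.

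### A. Definition of Approximated Reward

Choose an interval $[p_i,p_i+\kappa]\subseteq[0,1]$ containing all values of $P_i(+1\mid\cdot)$. Then
$$P_i=(1-\kappa)\bar P_i+\kappa Q_i,$$
where $\bar P_i(+1)=p_i/(1-\kappa)$ defines a fixed distribution and $Q_i$ is a transition kernel. We may therefore declare each update *open* with probability $\kappa$, independently, and *closed* otherwise. Open updates use $Q_i$ and closed updates use $\bar P_i$.

The *site* $(v,\tau)$ is agent $v$ at time $-\tau$, and $\tau$ is its *lag*. The *cluster* of $i$ is the smallest set of sites that contains $(i,0)$ and, with each open site $(u,\tau)$, contains $\mathcal N_u\times\{\tau+1\}$. The updates in the cluster determine $s_i(0)$.

Fix an integer $K$. A *record* of $v$ is a partial map
$$h_v:\{0,\dots,K-1\}\to\{\text{open},\text{closed}\}\times\{-1,+1\}.$$
It lists some sites of $v$ with their marks and states, and $|h_v|$ is the number of listed sites. Records are *valid at $v$* if both of the following hold.

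- For $\tau\ge1$, $h_v$ lists lag $\tau$ exactly when some $u$ with $v\in\mathcal N_u$ lists an open site at lag $\tau-1$.
- If $h_v$ lists an open site at lag $\tau$, then every $u\in\mathcal N_v$ lists lag $\tau+1$.

Set $\psi_v=0$ if the records are not valid at $v$. Otherwise $\psi_v$ is a product over the sites listed by $h_v$. A closed site with state $x$ contributes $(1-\kappa)\bar P_v(x)$. An open site contributes $\kappa Q_v(x\mid s_{\mathcal N_v},\zeta_v(s_v))$, evaluated at the states listed at the next lag. A site at lag $0$ also contributes $r_v(x)$. Thus $\psi_v\in[0,1]$, and it depends only on $\zeta_v$ and the records of $v$ and its neighbors.

A *history* is a tuple of records that is valid everywhere, lists at most $K$ sites, and lists exactly one site at lag $0$. By induction on the lag, its sites form the cluster of that site. In particular, its *support*, the set of agents with nonempty records, is connected. Define
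$$R^K(\zeta)=\sum_{\text{histories}}\ \prod_v\psi_v .$$

**Lemma 1.** *The instance is $(2,\rho)$-fast decaying. Moreover, for some $2\le K=O(k)$ and every $\zeta$,*
$$0\le J(\zeta)-R^K(\zeta)/n\le\rho^k/2 .$$

*Proof.* The expected number of cluster sites at lag $\tau$ is at most $((d+1)\kappa)^\tau=\rho^\tau$. Clusters are thus almost surely finite, so the original and truncated chains forget their initial states. If the cluster of $i$ does not reach lag $k$, it contains no agent at distance $k$. This gives fast decay.

The weight of a history is its probability times the reward at its lag-$0$ site. Hence $R^K$ omits exactly the clusters with more than $K$ sites. Explore a cluster one site at a time. If it has more than $K$ sites, then at least $K/(d+1)$ of the first $K$ examined sites are open. By Hoeffding's inequality this has probability at most $\exp(-2K(1-\rho)^2/(d+1)^2)$, which is at most $\rho^k/2$ for a suitable $K=O(k)$. ∎

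### B. Signatures and Approximation Error

Hang the undirected tree from an arbitrary root. The words *above* and *below* refer to this choice, regardless of the directions of dependence. Let $T_v$ be the subtree at and below $v$, and let $v^\uparrow$ be the neighbor above $v$. At the root, take $h_{v^\uparrow}$ to be empty.

The *label* of $v$ is $e=(h_{v^\uparrow},h_v,j,b)$, where $j\le K$ counts the sites listed in $T_v$ and $b\in\{0,1\}$ counts those at lag $0$. The *message* $\mu_v(e)$ is the sum of $\prod_{u\in T_v}\psi_u$ over all records on $T_v$ consistent with $e$. It depends only on the policy on $T_v$, and
$$\mu_v(h_{v^\uparrow},h_v,j,b)=\sum\psi_v\prod_{u:\,u^\uparrow=v}\mu_u(h_v,h_u,j_u,b_u).\tag{1}$$
The sum is over all $(h_u,j_u,b_u)$ with $j=|h_v|+\sum j_u$ and $b=\mathbf 1[h_v\text{ lists lag }0]+\sum b_u$.

The histories supported in $T_v$ have total weight
$$F_v=\sum_{h_v,j}\mu_v(\emptyset,h_v,j,1).$$
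At the root, $F_v=R^K$. Set
$$L=\lceil\sqrt{K\log K}\rceil,\quad m=\lceil 2K/L\rceil,\quad B=(d+1)^{2K}5^{K^2},\quad \eta=\frac{\rho^k}{2KB^K}.$$
At most $B$ histories have a given agent in their support, since there are at most $(d+1)^{2K}$ such supports and $5^K$ records per agent. Call a label *light* if its two records are nonempty and list at most $m$ sites in total.

**Definition 3.** The *signature* of a policy on $T_v$ lists, for each $u\in T_v$ at distance less than $L$ from $v$, the map $\zeta_u$ and the integers $\lfloor\min(\mu_u(e),B)/\eta\rfloor$ for all light labels $e$.

**Lemma 2.** *Let $v$ be a non-root agent. If two policies agree outside $T_v$ and have the same signature on $T_v$, then their values of $R^K-F_v$ differ by at most $\rho^k/2$.*

*Proof.* Histories supported outside $T_v$ have the same weight under both policies. It remains to treat the *crossing* histories, whose supports contain both $v$ and $v^\uparrow$.

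In such a history, let $U$ be the set of topmost agents of $T_v$ with light labels. Let the *core* be the part of the support that lies in $T_v\setminus\bigcup_{u\in U}T_u$.

Every agent in $U$ or in the core is at distance less than $L$ from $v$. Otherwise, the first $L$ agents on the path from $v$ to it would have non-light labels consisting of nonempty records. These labels would list more than $Lm\ge2K$ sites in total. This is impossible, because each record occurs in at most two of them.

The *outline* of the history consists of $U$, the labels $(e_u)_{u\in U}$, and all records outside $\bigcup_{u\in U}T_u$. Replace the records on each $T_u$ by any records that are valid on $T_u$ and have label $e_u$. This preserves validity everywhere, the number of sites, the number of lag-$0$ sites, and the outline. The histories with a given outline therefore have total weight
$$\Big(\prod_{i\notin\bigcup_{u\in U}T_u}\psi_i\Big)\prod_{u\in U}\mu_u(e_u).$$

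The first factor lies in $[0,1]$. It depends only on the policy on the core and outside $T_v$, so it is the same for both policies. Each $\mu_u(e_u)$ is at most $B$, since its valid terms extend to distinct crossing histories. Equality of signatures then shows that it changes by at most $\eta$. There are at most $B$ outlines and $|U|\le K$, so the total change is at most $B\cdot KB^{K-1}\eta=\rho^k/2$. ∎

### C. Optimizing Approximated Reward Function

**Algorithm 1.** Visit the agents from the bottom up. At agent $v$:

1. Form every *candidate* consisting of a map $\zeta_v$ and one stored policy on $T_u$ for each $u$ directly below $v$.
2. For each candidate, compute $\mu_v$ by (1), then $F_v$ and the signature.
3. For each signature that occurs, store one candidate with the largest $F_v$.

At the root, output a stored candidate with the largest $F_v$.

**Complexity.** A signature concerns at most $(d+1)^L$ agents. Each has at most $2(K+1)(4K+1)^{2m}$ light labels, and each rounded message has $O(K^3)$ bits. The bit length of a signature is thus
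$$2^{O(L+m\log K)}=2^{O(\sqrt{k\log k})}.$$
If there are $\Sigma$ signatures, each agent has at most $4\Sigma^d$ candidates. A candidate stores its message and pointers to its parts, and is processed in $2^{O(K)}$ operations.

**Theorem 3.** *On a $\rho$-weakly coupled tree of degree at most $d$, Algorithm 1 finds a $\rho^k$-optimal local policy in $n\,2^{2^{O(\sqrt{k\log k})}}$ arithmetic operations on numbers of $\mathrm{poly}(|\mathfrak M|,k)$ bits.*

*Proof.* The operations were counted above. Each $\psi_v$ is a product of at most $K+1$ local probabilities and rewards, which gives the bound on bit length.

For optimality, start from a maximizer of $R^K$ and visit the non-root agents in the algorithm's order. On reaching $v$, replace the policy on $T_v$ by the stored candidate with the same signature. This is possible because the earlier replacements have made the policy on $T_v$ a candidate. The replacement does not decrease $F_v$, so by Lemma 2 it decreases $R^K$ by at most $\rho^k/2$.

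We end with a candidate at the root. The output $\zeta^*$ therefore satisfies $R^K(\zeta^*)\ge\max R^K-n\rho^k/2$, and Lemma 1 gives $J(\zeta^*)\ge\max J-\rho^k$. ∎

## IV. Lower Bound on In-Trees

Call an instance *$\rho$-flat* if it is an in-tree with at most two parents per agent, every local transition probability is within $\rho/8$ of $1/2$, and only the sink earns a reward. Such an instance is $\rho$-weakly coupled with $d=3$.

**Theorem 4.** *Assume ETH and fix $\rho\in(0,1)$. There is $c>0$ such that no algorithm, given a $\rho$-flat instance $\mathfrak M$ and $k\ge2$, finds a $\rho^k$-optimal local policy in time*
$$\mathrm{poly}(|\mathfrak M|)\cdot2^{2^{c\sqrt{k\log k}}}.$$

The proof embeds an arbitrary bilinear form in the reward of the sink. In this section, $q\ge2$ is a power of two and
$$m=q^4,\qquad w=64q^5,\qquad N=q^m,\qquad\Lambda=m^2\log q .$$

**Proposition 5.** *There are $n=N^{O(1)}$, $\delta\ge2^{-O(\Lambda)}$ and $J_0$, depending only on $q$ and $\rho$, with the following property. For every $M\in\{0,\pm1\}^{N\times N}$, one can construct in time $2^{O(\Lambda)}$ a $\rho$-flat instance on $n$ agents, including two groups of $N$ control agents, such that every policy satisfies*
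$$\Big|J(\zeta)-J_0-\frac{\delta^2}{2n}\,v^\top Mv'\Big|\le\frac{\delta^2}{8n}.\tag{2}$$
*Here $v,v'\in\{0,1\}^N$ list the actions $\zeta_i(+1)$ of the two groups. The first group lies in a subtree that does not depend on $M$.*

### A. Building Blocks

Fix a power of two $\beta\le\rho/16$, so that $\beta\le1/32$. We specify an agent by the conditional mean of its next state. In the table, $y$ is its own state, $x$ and $z$ are its parents' states, and $a$ is its action.

| Agent | Mean of next state |
|---|---|
| Seed$(\lambda)$, with $\lambda\in[-\beta,\beta]$ | $\lambda$ |
| Source$(u)$, with $u\in[-\beta,\beta]$ | $\beta(1-u)+uy$ |
| Control | $\beta a(1+y)$ |
| Xor | $\beta xy$ |
| Thin | $\beta x(1+y)$ |
| Product | $\beta xz$ |
| Sum | $\beta(x+z)$ |
| Reader | $\beta(1+x)(1+y)$ |

All means lie in $[-4\beta,4\beta]$, so all probabilities are within $\rho/8$ of $1/2$. Only Control agents respond to actions, and only in state $+1$.

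A *gadget* is an in-tree of these agents, and its *output* is the stationary process at its sink. Disjoint gadgets have independent outputs. For a process $y$ and a finite $S\subset\mathbb Z$, write
$$\hat y(S)=\mathbb E\prod_{t\in S}y(t),\qquad \operatorname{diam}S=\max S-\min S .$$
These *moments* are invariant under translation of $S$.

Given its parents' trajectories, a Product or Sum agent has independent states at different times. A Product agent therefore satisfies
$$\hat y(S)=\beta^{|S|}\hat x(S)\hat z(S).\tag{3}$$
Likewise, a complete binary tree of Sum agents with depth $h$ and inputs $x_1,\dots,x_{2^h}$ satisfies
$$\hat y(S)=\beta^{h|S|}\sum_{\phi:S\to\{1,\dots,2^h\}}\ \prod_j\hat x_j(\phi^{-1}(j)).\tag{4}$$
Suppose that all moments of the inputs on nonempty sets are at most $\xi\le1$ in absolute value. Each nonconstant $\phi$ then gives a product of absolute value at most $\xi^2$. Since $2\beta\le1$, for $S\neq\emptyset$ we get
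$$|\hat y(S)|\le\xi,\qquad\Big|\hat y(S)-\beta^{h|S|}\sum_j\hat x_j(S)\Big|\le\xi^2.\tag{5}$$

Two further gadgets are needed, and both are analyzed in the Appendix. The first multiplies all short-range moments by a small number of either sign, which makes (5) applicable.

**Lemma 6.** *Let Gate$(\lambda)$ be the line formed by Seed$(\lambda)$, then $w-1$ Xor agents, then one Thin agent. Put $\gamma=\beta^{3^{\log w}}$. Its output $g$ satisfies, for all $S\ne\emptyset$,*
$$|\hat g(S)|\le|\lambda|,\qquad\big|\hat g(S)-\lambda\gamma\,\mathbf 1[\operatorname{diam}S\le w]\big|\le\lambda^2 .$$

Since $3^{\log w}=3^6\cdot243^{\log q}\le3^6m^2$, we have $\gamma\ge2^{-O(\Lambda)}$.

The second supplies $N$ moments that can be set independently, although each involves only $6m$ times.

**Lemma 7.** *In time $2^{O(\Lambda)}$ one can construct*

- *sets $S_1,\dots,S_N\subseteq\{0,\dots,w\}$, each of size $6m$ and containing $0$;*
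- *gadgets with outputs $x_\theta$, $\theta\in\Theta$, where $|\Theta|=q^{O(m)}$, each made of $O(m)$ Source, Product and Sum agents;*
- *a rational $N\times|\Theta|$ matrix $W$ with entries at most $2^{O(\Lambda)}$ in absolute value,*

*such that the functions $f_\sigma=\sum_\theta W_{\sigma\theta}\hat x_\theta$ satisfy $f_\sigma(S_\tau)=\mathbf 1[\sigma=\tau]$.*

### B. Proof of Proposition 5

*Step 1: one side of the tree.* Let $p$ be an $N\times|\Theta|$ matrix with entries at most $\bar p$ in absolute value, and suppose that $\xi=\delta\bar p\le\beta$. Build a gadget as follows, using fresh copies throughout.

1. For each $(\sigma,\theta)$, feed $x_\theta$ and Gate$(\delta p_{\sigma\theta})$ into a Product agent.
2. For each $\sigma$, combine these outputs by a Sum tree of depth $h_1=\lceil\log|\Theta|\rceil$. Fill unused inputs with Seed$(0)$.
3. For each $\sigma$, feed the result and a Control agent into a Product agent.
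4. Combine the $N$ results by a Sum tree of depth $h_2=\log N$, with output $X$.

Let $v_\sigma$ be the action of the $\sigma$th Control agent in state $+1$. If $v_\sigma=0$, its states are independent and uniform. Its moment on $S\ne\emptyset$ is thus $v_\sigma\nu(S)$, where $\nu(S)$ is the moment when $v_\sigma=1$. Appendix A shows that $\beta^{|S|}\le\nu(S)\le1$.

Define
$$D(S)=\gamma\,\nu(S)\,\beta^{(h_1+h_2+2)|S|}\,\mathbf 1[\operatorname{diam}S\le w].$$
Lemma 6, (3) and (5) give, for $S\ne\emptyset$,
$$|\hat X(S)|\le\xi,\qquad\Big|\hat X(S)-\delta D(S)\sum_{\sigma,\theta}v_\sigma p_{\sigma\theta}\hat x_\theta(S)\Big|\le3\xi^2.\tag{6}$$
Indeed, the gates and the two Sum stages each introduce an error of at most $\xi^2$. No stage amplifies an earlier error, because $2^h\beta^{h|S|}\le1$.

*Step 2: the sink.* Build a second side with matrix $p'$, controls $v'$ and output $X'$. Feed $X$ and $X'$ into a Product agent $z$, and feed $z$ into a Reader $y$. The Reader is the sink and earns $(1+y)/2$.

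Given the trajectory of $z$, the mean $\bar y(t)$ of the Reader obeys $\bar y(t+1)=\beta(1+z(t))(1+\bar y(t))$. Hence
$$\bar y(0)=\sum_{\ell\ge1}\beta^\ell\prod_{t=-\ell}^{-1}(1+z(t)).$$
A nonempty set $S$ has $\max(\ell-\operatorname{diam}S,0)$ translates in a window of $\ell$ times. Expanding the products and using (3), we obtain
$$\mathbb Ey=\frac\beta{1-\beta}+\sum_{S:\,\min S=0}\omega(S)\hat X(S)\hat X'(S),\qquad\omega(S)=\frac{\beta^{|S|+\operatorname{diam}S+1}}{(1-\beta)^2}.\tag{7}$$
Moreover, $\sum_S\omega(S)\le\sum_{\ell\ge1}(2\beta)^\ell\le1$.

*Step 3: the coefficients.* Let $f(S)$ be the column vector $(f_\sigma(S))_\sigma$, and put
$$G=\sum_{S:\,\min S=0}\omega(S)D(S)^2f(S)f(S)^\top .$$
This sum has at most $2^w$ nonzero terms, all positive semidefinite. Keeping only the terms $S_1,\dots,S_N$ gives $G\succeq g_0I$, where
$$g_0=\gamma^2\beta^{\,6m+w+1+12m(h_1+h_2+3)}\ge2^{-O(\Lambda)}.$$
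The last bound uses $h_1+h_2=O(m\log q)$. Choose
$$p=W,\qquad p'=M^\top G^{-1}W,\qquad\bar p=\big\lceil N^2g_0^{-1}\max|W_{\sigma\theta}|\big\rceil,\qquad\delta=\beta/\bar p^{\,3}.$$
The entries of $G^{-1}$ are at most $g_0^{-1}$ in absolute value, so $\bar p$ bounds the entries of both $p$ and $p'$. Also $\xi\le\beta$ and $\delta\ge2^{-O(\Lambda)}$.

Substitute the linear terms of (6) into (7). They contribute
$$\delta^2\,v^\top GG^{-1}Mv'=\delta^2\,v^\top Mv'.$$
The error is at most
$$3\xi^3+3\xi^2(\xi+3\xi^2)\le7\xi^3=7\beta\delta^2\le\delta^2/4 .$$
Since $J=(1+\mathbb Ey)/(2n)$, this proves (2).

The instance has $O(N|\Theta|(m+w))=N^{O(1)}$ agents, and only $p'$ depends on $M$. The moments of Source and Control agents are computed by products of $2\times2$ matrices. Applying (3) and (4) one agent at a time then gives all $\hat x_\theta(S)$ with $S\subseteq\{0,\dots,w\}$ in $2^{O(w)}$ operations for each $\theta$. So $G$ and its inverse can be computed exactly in time $2^{O(\Lambda)}$. ∎

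### C. Proof of Theorem 4 and Consequences

By (2) and integrality, a policy whose pair $(v,v')$ does not maximize $v^\top Mv'$ has gap at least $\delta^2/(4n)$. Choose $k=\Theta(\Lambda)$ with $\rho^k<\delta^2/(4n)$. Every $\rho^k$-optimal policy then gives a maximizer, and
$$\sqrt{k\log k}=\Theta(m\log q)=\Theta(\log N).\tag{8}$$

We encode Max-Cut as in [16]. Given a multigraph $(V,E)$, index $v$ by the vertices and $v'$ by the two orientations of each edge, and use the form $\sum_{(i,j)}(v_i-v_j)v'_{ij}$. Its maximum over $v'$ is the size of the cut defined by $v$.

Let $s=|V|+2|E|$. Take the least $q$ with $N\ge s$, and pad the matrix with zeros. Doubling $q$ multiplies $\log N$ by at most $32$, so $\log N=O(\log s)$. The instance is thus built in time $2^{O(\log^2s)}$. By (8), a small enough $c$ gives $2^{c\sqrt{k\log k}}\le\sqrt s$. The assumed algorithm would solve Max-Cut in time $2^{O(\sqrt s)}$, contradicting ETH. ∎

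**Corollary 8.** *Fix $\rho\in(0,1)$.*

*(a) For infinitely many $k$ there is a subtree $T$ with the following property. Any list of policies on $T$ that contains the restriction of a $\rho^k$-optimal policy for every $\rho$-flat instance extending $T$ has $2^{2^{\Omega(\sqrt{k\log k})}}$ entries. This holds unconditionally.*

*(b) Consider the problem of finding a $1/n$-optimal local policy on $\rho$-weakly coupled in-trees of degree at most three. Under ETH, it is neither NP-hard under polynomial-time reductions nor solvable in quasi-polynomial time.*

*Proof.* (a) Let $T$ be the first side of the construction, with $k$ as above. For any nonzero $v^*\in\{0,1\}^N$, let $M$ have first column $2v^*-\mathbf 1$ and all other columns zero. Every maximizer has $v=v^*$. The list therefore needs $2^N-1$ entries, and (8) applies.

(b) Theorem 3 with $k=O(\log n)$ gives time $\mathrm{poly}(|\mathfrak M|)\,2^{n^{o(1)}}$, so NP-hardness would contradict ETH.

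For the other claim, take $\lfloor4/\delta^2\rfloor+1$ copies of the Max-Cut instance above. Join their sinks by a binary in-tree of unrewarded agents that are redrawn uniformly at every step. A $1/n$-optimal policy for the enlarged instance loses at most $1$ in total reward. On some copy it therefore loses less than $\delta^2/4$, and that copy gives a maximum cut. The enlarged instance has size $2^{O(\log^2s)}$, so a quasi-polynomial algorithm would contradict ETH. ∎

## V. Fast Decay Without Weak Coupling

Definition 1 constrains single-time marginals but not correlations across time. The next result shows that, under ETH, it cannot replace weak coupling in Theorem 3. The baseline of Section II is then optimal up to the constant in the top exponent.

**Theorem 9.** *Assume ETH and fix $\rho\in(0,1)$. There is $c>0$ such that no algorithm finds a $\rho^k$-optimal local policy in time $\mathrm{poly}(|\mathfrak M|)\,2^{2^{ck}}$ on all $(2,\rho)$-fast decaying trees of degree at most four, with two-directional edges allowed. This holds even if all transition probabilities are positive.*

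*Proof.* Take a Max-2SAT instance, padded so that it has $s$ variables and $s$ clauses, with $s$ a power of two. Assign to each literal a different irreducible polynomial over $\mathbb F_2$ of a common degree $L$, where $2\le L=O(\log s)$. This is possible because there are at least $2^L/(2L)$ such polynomials.

*Registers.* Cattell and Muzio [17] proved that every irreducible polynomial $p$ over $\mathbb F_2$ is the characteristic polynomial of a tridiagonal matrix with ones on both off-diagonals. A *register* for $p$ is a two-directional line of $L$ agents whose state vector is multiplied by this matrix at each step, with state $(-1)^b$ representing bit $b$. Its output is its first agent.

The output satisfies the linear recurrence with polynomial $p$, and its first $L$ values determine the initial state. From a uniform initial state, the output is therefore a uniform solution of that recurrence. The product of the outputs of independent registers for $p$ and $p'$ is a uniform solution for $\operatorname{lcm}(p,p')$. It equals $+1$ at $\ell$ given consecutive times with probability
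$$2^{-\min(\ell,L)}\ \text{ if }p=p',\qquad2^{-\min(\ell,2L)}\ \text{ otherwise}.\tag{9}$$

*The instance.* A *switch* copies one of two data parents, as indicated by a third parent called its *selector*. Selectors have no parents and are of two kinds, defined using a small $\eta>0$.

- A *fair* selector flips with probability $\eta$.
- A *decision* selector leaves $-1$ with probability $\eta$. It leaves $+1$ with probability $\eta^2$ under action $1$, and with probability $1/2$ under action $0$. In stationarity, it is in state $2\zeta_i(+1)-1$ with probability at least $1-2\eta$.

Give each variable and each clause a switch with a decision selector, choosing between fresh registers for its two literals. Merge the variable switches by a complete binary tree of switches with fair selectors, and merge the clause switches in the same way. An agent $z$ multiplies the two results. Every update of a register agent, a switch or $z$ is flipped with probability $\eta$.

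Finally, add a child $y$ of $z$, whose next state has mean $\delta+y(1+z)/4$ and whose reward is $(1+y)/2$. No other agent earns a reward. Set $\delta=\rho^\Delta/4$, where $\Delta=O(\log s)$ is the diameter of the tree. As in Step 2 above, for any stationary input $z$,
$$\mathbb Ey=\delta\sum_{\ell\ge0}2^{-\ell}\,\mathbb P\big(z(1)=\dots=z(\ell)=+1\big)\in[\delta,2\delta].\tag{10}$$

*Fast decay.* Truncation around a selector does not affect it. An uncut register has a uniform stationary state, since its matrix is invertible. In a cut register, an agent at distance $j$ from a redrawn agent contains that agent's state from $j$ steps earlier as an independent factor, so it too is uniform.

The parents of a switch or of $z$ are independent. By induction, these agents have uniform marginals in both the original and the truncated models. For $y$, (10) bounds the truncation error by $\delta\le\rho^k$ when $k\le\Delta$, and the error is zero when $k>\Delta$. So the instance is $(2,\rho)$-fast decaying.

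*The reward.* A policy selects one literal for each variable, which we regard as true, and one literal in each clause. Let $t(\zeta)$ count the clauses whose selected literal is true. Its maximum is the Max-2SAT optimum.

Consider a window of $\ell+\Delta$ steps. Except with probability $O(n\eta(\ell+\Delta))$, no update is flipped, the fair selectors are constant, and the decision selectors are in their intended states. In this ideal evolution, $z$ compares the selected registers of a uniform variable and an independent uniform clause. Their literals agree with probability $t(\zeta)/s^2$. By (9) and (10),
$$\mathbb Ey/\delta=A_0+A_1\,t(\zeta)/s^2+O(n\eta\Delta),$$
where $A_0$ does not depend on $\zeta$ and
$$A_1=\sum_{\ell\ge0}2^{-\ell}\big(2^{-\min(\ell,L)}-2^{-\min(\ell,2L)}\big)\ge4^{-L-1}.$$

Since $n=O(sL)$, an inverse-polynomial $\eta$ makes the error at most $A_1/(4s^2)$. A policy that does not maximize $t$ then has gap at least $\delta A_1/(4ns^2)\ge s^{-O(1)}$. So for some $k=O(\log s)$, every $\rho^k$-optimal policy solves the Max-2SAT instance. For small $c$, the assumed algorithm does so in time $2^{O(\sqrt s)}$, contradicting ETH. ∎

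## VI. Conclusion

Under ETH, the polynomial running time of LLPS depends on the direction of the tree's edges. On weakly coupled trees of bounded degree, gap $\rho^k$ costs $2^{2^{\Theta(\sqrt{k\log k})}}$, and binary in-trees already attain this cost. With fast decay alone and two-directional edges, the cost is $2^{2^{\Theta(k)}}$. We have not determined the constants in the top exponents. For in-trees that are fast decaying but not weakly coupled, our results place the cost between these two bounds, and its exact order remains open.

## Appendix

### A. Proof of Lemma 6

Consider an agent whose next state has mean $x(b_0+b_1y)$, with $b_0,b_1\in[0,\beta]$. This covers Xor and Thin. For finite $S,A\subset\mathbb Z$, let $\mathcal K(S,A)$ be the coefficient of $\prod_{t\in S}y(t)$ in
$$\prod_{t\in A}y(t+1)\big(b_0+b_1y(t)\big),\tag{11}$$
after reduction by $y(t)^2=1$. These coefficients are nonnegative.

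Start the agent from an independent uniform state at time $-T$. Given the trajectory of $x$, its path up to time $T$ has density
$$\prod_{t=-T}^{T-1}\Big(1+x(t)\,y(t+1)\big(b_0+b_1y(t)\big)\Big)$$
with respect to the uniform measure. Expanding the product gives, for $S\subseteq[-T,T]$,
$$\mathbb E\Big[\prod_{t\in S}y(t)\,\Big|\,x\Big]=\sum_{A\subseteq[-T,T-1]}\mathcal K(S,A)\prod_{t\in A}x(t).$$
Taking $x\equiv1$ shows that $\sum_A\mathcal K(S,A)\le1$. The agent forgets its initial state geometrically fast, so letting $T\to\infty$ gives, in stationarity,
$$\hat y(S)=\sum_A\mathcal K(S,A)\,\hat x(A).\tag{12}$$

A Control agent with $\zeta_i(+1)=1$ is the case $x\equiv1$ and $b_0=b_1=\beta$. The single term $A=S-1$ in (12) gives the bound $\nu(S)\ge\beta^{|S|}$ used in Section IV-B.

Now compose (12) along the gate. The Seed has moments $\lambda^{|A|}$, so
$$\hat g(S)=\sum_A\mathcal K^*(S,A)\lambda^{|A|},$$
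where $\mathcal K^*\ge0$ and $\sum_A\mathcal K^*(S,A)\le1$. For $S\ne\emptyset$, the term $A=\emptyset$ vanishes by (11). Hence $|\hat g(S)|\le|\lambda|$, and the terms with $|A|\ge2$ contribute at most $\lambda^2$ in absolute value.

It remains to follow a singleton $A=\{t\}$ through the gate. Identify a set with the sum of $Z^\tau$ over its elements $\tau$, with coefficients in $\mathbb F_2$. By (11), an Xor agent sends $A$ to the single set $(1+Z)A$, with weight $\beta^{|A|}$. Since $w$ is a power of two, the $w-1$ Xor agents send $\{t\}$ to $\{t,\dots,t+w-1\}$. For the Thin agent, the identity $y(1+y)=1+y$ turns (11) into
$$\beta^w\,y(t+w)\prod_{\tau=t}^{t+w-1}(1+y(\tau)).$$
So $S$ is reached exactly when $\max S=t+w$ and $\min S\ge t$. There is one such $t$ if $\operatorname{diam}S\le w$, and none otherwise.

The accumulated exponent of $\beta$ is the total number of terms in $(1+Z)^j$ for $0\le j<w$. If $j$ has $e$ ones in its binary expansion, then $(1+Z)^j$ has $2^e$ terms. The total is therefore $3^{\log w}$, and the weight is $\gamma$. ∎

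### B. Proof of Lemma 7

*The sets.* For $\ell=1,\dots,5$, let $I_\ell$ consist of the $q$ integers in $[(4+\ell)q,(5+\ell)q)$. Enumerate $I_1\times\dots\times I_4$ as $(g_{j1},\dots,g_{j4})$ for $j=1,\dots,m$. Identify the index set $\{1,\dots,N\}$ with $I_5^m$, and for $\sigma\in I_5^m$ put $g_{j5}=\sigma_j$.

Block $j$ of $S_\sigma$ consists of six points with consecutive gaps $g_{j1},\dots,g_{j5}$. Place the $m$ blocks in order, starting at $0$, with a gap of $10q$ between successive blocks. Then $|S_\sigma|=6m$ and $\operatorname{diam}S_\sigma<60qm\le w$. Two points of $S_\sigma$ are less than $10q$ apart only if they are adjacent in the same block.

*The gadgets.* Let $\theta=(u_{j\ell})\in[-\beta,\beta]^{5m}$. For each $j$, multiply Source$(u_{j1}),\dots,$ Source$(u_{j5})$ using four Product agents. Combine the $m$ results by a Sum tree, with output $x_\theta$. Write $\varphi_A(u)$ for the moment of Source$(u)$ on $A$. By (3) and (4),
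$$\hat x_\theta(S)=\beta^{(4+\log m)|S|}\sum_{(A_1,\dots,A_m)}\ \prod_{j=1}^m\prod_{\ell=1}^5\varphi_{A_j}(u_{j\ell}),\tag{13}$$
where the sum is over ordered partitions of $S$, with empty parts allowed.

Source$(u)$ has stationary mean $\beta$ for every $u$. Its $g$-step transition matrix is $\Pi+u^g(I-\Pi)$, where both rows of $\Pi$ are the stationary law. If $A$ has consecutive gaps $g_1,\dots,g_r$, then $\varphi_A$ is therefore multilinear in $u^{g_1},\dots,u^{g_r}$, and has degree at most $\operatorname{diam}A$ in $u$. The term involving only $u^{g_i}$ has coefficient $\beta^{r-1}-\beta^{r+1}$. This is the moment obtained with $I$ at gap $i$ and $\Pi$ elsewhere, minus the moment obtained with $\Pi$ everywhere.

If $A\subseteq S_\tau$, all its gaps are at least $5q$, so terms involving two or more gaps have degree at least $10q$. For $5q\le g<10q$, the coefficient of $u^g$ in $\varphi_A$ is thus
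$$\beta^{|A|-2}(1-\beta^2)\cdot\#\{\text{gaps of }A\text{ equal to }g\}.\tag{14}$$

*Isolating one set.* Consider the coefficient of the monomial $\prod_{j,\ell}u_{j\ell}^{g_{j\ell}}$ in $\hat x_\theta(S_\tau)$, where the exponents are the gaps within the blocks of $S_\sigma$. By (14), a partition contributes to (13) only if each $A_j$ has the five distinct numbers $g_{j1},\dots,g_{j5}$ among its gaps. Then $|A_j|\ge6$ for all $j$, and $|S_\tau|=6m$ forces equality.

All gaps of $A_j$ are now less than $10q$, so $A_j$ is a whole block of $S_\tau$. Its gaps in $I_1,\dots,I_4$ identify it as block $j$, and its gap in $I_5$ gives $\tau_j=\sigma_j$. The coefficient is therefore $\alpha\,\mathbf 1[\sigma=\tau]$, where
$$\alpha=\beta^{6m(4+\log m)}\big(\beta^4(1-\beta^2)\big)^{5m}\ge2^{-O(m\log q)}.$$

*Interpolation.* It remains to write this coefficient as a linear combination of evaluations. Take
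$$\Theta=\{\beta i/w:\ i=-w,\dots,w\}^{5m},$$
so that $|\Theta|=q^{O(m)}$. The Lagrange polynomials on the integers $-w,\dots,w$ are
$$\mathcal L_i(t)=\prod_{j\ne i}\frac{t-j}{i-j}.$$
The denominator has absolute value $(w+i)!\,(w-i)!\ge(w!)^2$. The coefficients of the numerator are bounded in absolute value by those of $(w!)^2(1+t)^{2w}$. Hence the coefficient of $u^g$ in $\mathcal L_i(wu/\beta)$ is at most $(2w^2/\beta)^g$ in absolute value.

For $\theta=(\beta i_{j\ell}/w)\in\Theta$, define
$$W_{\sigma\theta}=\alpha^{-1}\prod_{j,\ell}\big[\text{coefficient of }u^{g_{j\ell}}\text{ in }\mathcal L_{i_{j\ell}}(wu/\beta)\big].$$
The polynomial $\hat x_\theta(S_\tau)$ has degree at most $w$ in each variable, so interpolation on $\Theta$ is exact. This gives $f_\sigma(S_\tau)=\mathbf 1[\sigma=\tau]$. Finally,
$$|W_{\sigma\theta}|\le\alpha^{-1}(2w^2/\beta)^{50qm}\le2^{O(\Lambda)},$$
and these explicit formulas can be evaluated in time $2^{O(\Lambda)}$. ∎
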